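# The Rounding Modulus of a Concave Gauge Function

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\varphi$ be a concave barrier gauge of a cone in a Banach space. The elements of a matroid carry small vectors of the cone, and a fractional basis is to be rounded without lowering the gauge of the slack. For every such $\varphi$, the allowance needed is the one needed to choose between two vectors, up to absolute constants and a term linear in the size of the vectors. The allowance is linear in that size if and only if some power of $\varphi$ is convex along the directions of the cone. In a reflexive space this means that the dual gauge has a convex Karmarkar potential. Partition theorems of Kadison–Singer type follow, even on some cones where no gauge has such a power.

*Key Words:* Concave gauge function, potential gauge function, rounding, matroid, Kadison–Singer problem.

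## 1 Introduction

Interior point methods handle a constraint $x\in K$ by means of a concave gauge $\varphi$ which vanishes on the boundary of the cone $K$. Barbara and Crouzeix [5] developed the duality of these functions and characterized the exponents for which the associated Karmarkar potential is convex. We ask which gauges can also lead from an interior point to a solution in 0–1 variables.

Suppose that items $i\in I$ consume vectors $a_i\in K$, and that a relaxation has produced a convex combination $\pi$ of the bases of a matroid on $I$. We reserve the amount $\sum(\pi_i+\varepsilon)a_i$, and a slack $y\in int(K)$ remains. We want a basis whose own slack has gauge at least $\varphi(y)$. Let $\omega(\delta)$ be the least allowance $\varepsilon$ which always suffices when each $a_i$ changes $\log\varphi$ at $y$ at a rate at most $\delta$. For $\varphi=\det^{1/n}$, the estimate $\omega(\delta)=O(n\delta)$ already contains the solution of the Kadison–Singer problem [15], [22].

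Let $\omega_2$ be the same quantity for the smallest instance, the choice of one vector out of two. Our main result is that every concave barrier gauge satisfies

$$\omega_2(\delta)\le\omega(\delta)\le 10^6\big(\omega_2(40\delta)+\delta\big).$$

No smoothness, algebraic structure or bound on the dimension is assumed. We also show that $\omega(\delta)=O(\delta)$ exactly when the criterion of [5] holds for the potential of the dual gauge. The least exponent of a convex potential thus measures the cost of integrality. Our proofs use a fixed point theorem and do not provide an efficient algorithm.

The results are stated in section 2. Section 3 contains the fixed point argument, and the main theorem is proved in sections 4 and 5. Section 6 is devoted to convex potentials. We turn to matrices and other finite dimensional cones in section 7 and to convex bodies in section 8. Section 9 treats a cone on which the best modulus is not linear.

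We fix some notation. $E$ is a Banach space and $K\subset E$ is a closed convex cone with nonempty interior. We write $x\preceq x'$ for $x'-x\in K$. The function $\varphi$ is a *concave barrier gauge* of $K$: it is concave, upper semicontinuous and positively homogeneous, positive on $int(K)$, zero on the boundary and $-\infty$ outside $K$. The set of supergradients of a concave function is denoted by $\partial$; in one variable we call them *slopes*. Every $y^*\in\partial\log\varphi(y)$ is nonnegative on $K$ and satisfies $\langle y^*,y\rangle=1$.

A matroid has a finite ground set $I$, a rank function $rk$ and a closure operator $span$. A *fractional basis* is a convex combination $\pi$ of the indicator vectors $1_B$ of its bases. It satisfies

$$\sum_{i\in U}\pi_i\ge rk(I)-rk(I\setminus U)\quad\text{for all }U\subset I. \tag{1.1}$$

Finally, $a(B)=\sum_{i\in B}a_i$.

## 2 The Rounding Modulus and Smoothness

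A family $(a_i)$ in $K$ is *$\delta$-small at* $y\in int(K)$ if some $y^*\in\partial\log\varphi(y)$ satisfies $\langle y^*,a_i\rangle\le\delta$ for all $i$. It is then $(\delta/\lambda)$-small at $\lambda y$ for every $\lambda>0$.

*Definition 2.1: The rounding modulus $\omega(\delta)$ is the infimum of the numbers $\varepsilon>0$ with the following property. For every matroid, every fractional basis $\pi$, every $y\in int(K)$ and every family $(a_i)_{i\in I}$ which is $\delta$-small at $y$, there is a basis $B$ such that*

$$\varphi\Big(y+\sum(\pi_i+\varepsilon)a_i-a(B)\Big)\ge\varphi(y).$$

*The modulus $\omega_2(\delta)$ is defined by allowing only the matroid with bases $\{1\},\{2\}$ and $\pi=(\frac12,\frac12)$.*

Since $\varphi$ is monotone for $\preceq$, the property persists when $\varepsilon$ increases, and $\omega_2\le\omega\le1$.

Let $\mathscr L$ be the class of upper semicontinuous concave functions with nonempty open domain. They are continuous on their domain and tend to $-\infty$ at its boundary. The function $\log\varphi$ belongs to $\mathscr L$.

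*Definition 2.2: A function $L\in\mathscr L$ is $(\varepsilon,\theta)$-regular along $a$ if, for every $x$, the function $\mu\mapsto L(x+\mu a)$ satisfies the following conditions.*

i) *It is nondecreasing.*

ii) *If it has a slope $\ell\le\theta$ at $0$, then it is finite on $[-1,1]$ and all its slopes there lie in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$.*

*The smoothness modulus $\sigma(\delta)\in[0,+\infty]$ is the infimum of the numbers $\varepsilon>0$ such that $\log\varphi$ is $(\varepsilon,\delta)$-regular along every $a\in K$.*

*Theorem 2.1: Let $\varphi$ be any concave barrier gauge, let $\delta>0$ and set $C=2\cdot10^4$. Then*

i) $\omega(\delta)\le C\sigma(4\delta)$,

ii) $\sigma(\delta)\le31\,\omega_2(10\delta)+3\delta$, *provided that $\delta\le\frac1{100}$ and $\omega_2(10\delta)<\frac1{100}$,*

iii) $\omega_2(\delta)\le\omega(\delta)\le10^6(\omega_2(40\delta)+\delta)$.

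*In particular, as $\delta\to0$, either the three moduli all tend to $0$ or none of them does.*

We say that $\varphi^p$ is *convex along* $a\in K$ if $\mu\mapsto\varphi(x+\mu a)^p$ is convex on $\{\mu:x+\mu a\in K\}$ for every $x\in E$. When $\varphi^p$ is extended by $0$ outside $K$, it is continuous on $E$, and this convexity holds on the whole line. Let $p(\varphi)\in[1,+\infty]$ be the least $p\ge1$ such that $\varphi^p$ is convex along every $a\in K$.

This is the exponent studied in [5]. Let $E$ be reflexive, and let $\varphi^\oplus(x^*)=\inf\{\langle x^*,x\rangle:\varphi(x)\ge1\}$ be the dual gauge on the dual cone $K^+$. By [5, theorem 7.1(i)], $\varphi^p$ is convex along $a\in int(K)$ if and only if the potential $(t/\varphi^\oplus(x^*))^p$ is convex on $\{x^*\in K^+:\langle x^*,a\rangle=1\}\times[0,+\infty)$.

*Theorem 2.2: Every concave barrier gauge satisfies*

$$\frac{p(\varphi)-1}{16}\le\liminf_{\delta\to0}\frac{\omega_2(\delta)}\delta\le\limsup_{\delta\to0}\frac{\omega(\delta)}\delta\le4p(\varphi).$$

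*In particular $\omega(\delta)=O(\delta)$ if and only if $p(\varphi)<+\infty$.*

Let us compare these statements with earlier work. Marcus, Spielman and Srivastava [15] proved the rounding theorem for independent choices of positive semidefinite matrices of rank one. Brändén [7] extended it to hyperbolicity cones, and Anari and Oveis Gharan [4] to strongly Rayleigh distributions. These proofs rest on real-rooted polynomials. Proofs for matrices which avoid such polynomials have since been given by Ezeunala and Jiang [10], Akbas and Sra [3] and Kathuria [12]. Ercan [9] treats vector balancing under matroid constraints.

For cones with a self-concordant barrier, Saunderson [19] obtained sparsification theorems, in which the selected vectors may be reweighted; see Friedland [11] and the references there for later progress. Reis and Rothvoss [18] obtained sparsifiers of linear size for zonotopes from the separate convexity of a volume.

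These works give sufficient conditions within particular classes. Theorem 2.1 applies to every barrier gauge and every matroid, and its condition is also necessary. The necessity concerns rounding which preserves the value of a given gauge. We do not claim it for mere membership in $K$.

## 3 Gradient Flows and Bases of Matroids

Given $\kappa,b>0$ and an integer $n\ge1$, define $g$ on $[0,+\infty)$ by $g(0)=0$ and

$$g'(x)=c(1-x)^\kappa\exp\Big(-\Big(\frac b{1-x}\Big)^n\Big)\ \text{ if }x<1,\qquad g'(x)=0\ \text{ if }x\ge1,$$

where $c\ge1$ is chosen so that $g(1)=1$. The function $g$ is $C^\infty$, it is analytic on $[0,1)$, and $g'\le c$. On $[0,1)$ we have

$$-(1-x)\frac{g''(x)}{g'(x)}=\Gamma(x),\qquad\text{where }\ \Gamma(x)=\kappa+n\Big(\frac b{1-x}\Big)^n.$$

*Proposition 3.1: Let $\pi$ be a fractional basis, let $\Theta,\rho>0$ and set $t_0=\min(\frac12,\frac\Theta{8\rho|I|})$. Let $D\subset\mathbb R^I$ be an open convex set containing $0$. Let $S(z,t)$ be real analytic on $D\times(0,+\infty)^I$, concave in $z$, with $\partial S/\partial t_i>0$ for all $i$. Assume that*

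$$Q=\{z\in D\cap[-1,1]^I:S(z,1_I)\ge-\Theta(|I|+1)\}$$

*is compact and that, for all $z\in Q$ and $t\in[t_0,1]^I$,*

i) $S(0,t)\ge0$ *and* $S(z,t)\le\Theta/4+\rho\sum t_i$,

ii) *if $t_i=1$ and $x\in(0,1)$ satisfies $g'(x)\,\partial S/\partial z_i=-\Theta$, then $g'(x)^2\,|\partial^2S/\partial z_i^2|\le\Theta\,\Gamma(x)$.*

*Then there are a basis $B$ and $z\in Q$ such that $z_i\ge1_B(i)-g(\pi_i+\rho/\Theta)$ for all $i$.*

We use two classical facts.

(A) A bounded trajectory of a gradient system converges if the function is real analytic near one of its limit points (Łojasiewicz [14]).

(B) Suppose that the linearization of a smooth vector field at an equilibrium has at least $k$ positive eigenvalues. Then the forward orbits which stay in a suitable neighbourhood of the equilibrium lie in a $C^1$ manifold of codimension at least $k$ (the center stable manifold theorem [21, theorem III.7]).

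*Proof:* If $rk(I)=0$, take $z=0$. Assume $rk(I)\ge1$. We run a gradient flow in which each element has its own speed, and we choose the speeds by Brouwer's theorem.

*Step 1: the flow.* Set $x_i^0=\pi_i+\rho/\Theta$. For $(s,\tau)\in\mathbb R^I\times\mathbb R^I$ put

$$x_i=s_i^2,\qquad t_i=e^{-\tau_i^2},\qquad z_i=g(x_i)-g(x_i^0),\qquad \Phi(s,\tau)=S(z,t)+\Theta\sum x_i .$$

The function $\Phi$ is smooth on the open set $\Omega$ where $z\in D$. For $\alpha\in[0,1]^I$ consider the system

$$\dot s_i=\alpha_i\,\partial\Phi/\partial s_i,\qquad\dot\tau_i=\alpha_i\,\partial\Phi/\partial\tau_i. \tag{3.1}$$

We start it in the open set $O\subset\Omega$ defined by

$$t_0<t_i<2t_0\ \text{ for all }i,\qquad\sum|x_i-x_i^0|<1/8,\qquad S(z,t)>-\Theta/8.$$

This set is nonempty by (i).

Along a trajectory each $t_i$ is nondecreasing. Once $x_i\ge1$, the equation for $s_i$ is $\dot s_i=2\Theta\alpha_is_i$, so $x_i$ stays at least $1$ and tends to infinity if $\alpha_i>0$. The function $S+\Theta\sum\min(x_i,1)$ is nondecreasing. Indeed, its derivative is the weighted sum of squares which gives $\dot\Phi$, without the terms of those $s_i$ for which $x_i\ge1$. Hence $z$ remains in $Q$, and the trajectory exists for all positive times. We say that it *escapes* if some $x_i$ tends to infinity.

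*Step 2: the other trajectories end at saddle points.* Let $U=\{i:\alpha_i>0\}$ be nonempty and set $k=rk(I)-rk(I\setminus U)$. Consider a trajectory which does not escape. It is relatively compact in $\Omega$, and $x_i<1$ at all times for $i\in U$. Its limit points are critical for $\Phi$ in the variables $(s_i,\tau_i)_{i\in U}$. At such a point $x_i<1$ and $t_i=1$ for all $i\in U$. By (A), applied after a linear rescaling of these variables, the trajectory converges.

At the limit, (i) gives $S\le\Theta/2+\rho|U|$, because $t_i<2t_0$ outside $U$. Since $\Phi$ has not decreased, (1.1) gives

$$\sum_{i\in U}x_i\ge\sum_{i\in U}x_i^0-\frac18-\frac18-\frac12-\frac{\rho|U|}\Theta=\sum_{i\in U}\pi_i-\frac34>k-1. \tag{3.2}$$

Let $J=\{i\in U:x_i>0\}$. For $i\in J$ we may use $x_i$ as a local coordinate, and $g'(x_i)\,\partial S/\partial z_i=-\Theta$. The Hessian of $\Phi$ in these coordinates is $\Lambda-H$, where

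$$\Lambda=diag\Big(\frac{\Theta\,\Gamma(x_i)}{1-x_i}\Big),\qquad H_{ij}=-g'(x_i)g'(x_j)\frac{\partial^2S}{\partial z_i\partial z_j}.$$

The matrix $\Lambda^{-1/2}H\Lambda^{-1/2}$ is positive semidefinite, and by (ii) its trace is at most $\sum_J(1-x_i)$. The same number therefore bounds the number of its eigenvalues in $[1,+\infty)$. So $\Lambda-H$ has at least $\sum_Jx_i$ positive eigenvalues. By (3.2), the Hessian of $\Phi$ in the variables $(s_i,\tau_i)_{i\in U}$ has at least $k$ positive eigenvalues.

*Step 3: choice of the starting point.* Let $U_1\supsetneq\dots\supsetneq U_j\ne\emptyset$ be complements of flats. Let $\Sigma$ be the relatively open simplex with vertices $1_{U_1},\dots,1_{U_j}$. Every $\alpha\in\Sigma$ has support $U=U_1$. The rank increases strictly along a chain of flats, so $\dim\Sigma\le k-1$.

Regard (3.1), with $\dot\alpha=0$, as a system on $\Omega\times\Sigma$. At each limit found in step 2 its linearization is block triangular. One diagonal block is the Hessian in the variables of $U$ multiplied by a positive diagonal matrix, and it has at least $k$ positive eigenvalues.

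Countably many of the neighbourhoods given by (B) cover all these limits. A trajectory which does not escape stays in one of them after some integer time. Its initial point in $O\times\Sigma$ thus belongs to a countable union of $C^1$ manifolds of dimension at most $2|I|+(k-1)-k$. The projection of this union on $O$ has measure zero.

There are finitely many simplices $\Sigma$. We can therefore fix a starting point $(\bar s,\bar\tau)\in O$ whose trajectory escapes for every $\alpha$ in every $\Sigma$.

*Step 4: choice of the speeds.* For $A\subset I$ let $U(A)=I\setminus span(A)$ if $A$ is not spanning, and $U(A)=U(\emptyset)$ otherwise. For $w\in[0,1]^I$ set

$$\alpha(w)=\int_0^1 1_{U(\{i\,:\,w_i>\lambda\})}\,d\lambda .$$

This map is continuous. The sets in the integral form a chain, so $\alpha(w)$ belongs to one of the simplices $\Sigma$. Let $s(T,w)$ be the solution at time $T$ with speeds $\alpha(w)$, and let $R=1+\max|\bar s_i|$.

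The sets $\{w:\max_i|s_i(T,w)|>R+1\}$ are open, increase with $T$ and cover the cube. For some $T$, one of them is the whole cube. By Brouwer's theorem there is $w$ such that

$$w_i=\min\big(1,(|s_i(T,w)|-R)_+\big)\quad\text{for all }i .$$

Then $w_j=1$ for some $j$.

Suppose that $\{i:w_i>0\}$ is not spanning. Then $j$ lies in none of the sets which define $\alpha(w)$, so $\alpha_j(w)=0$. Hence $s_j(T,w)=\bar s_j$, which contradicts $w_j=1$. Thus $\{i:w_i>0\}$ contains a basis $B$. At time $T$ we have $z\in Q$ and $g(x_i)=1$ for all $i\in B$. □

*Remark:* Steps 3 and 4 are a dynamical form of the topological Hall theorem of Aharoni–Haxell [2] and Aharoni–Berger [1]. The use of (B) to avoid saddle points follows Lee et al. [13]. The difference $g(x)-x$ on $[0,1]$ plays the part of the concave reserves used for matrices in [10] and [12].

## 4 Rounding for Regular Concave Functions

The next theorem does not require homogeneity, and it uses regularity only along the given vectors.

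*Theorem 4.1: Let $\varepsilon,\theta>0$ and let $L\in\mathscr L$ be $(\varepsilon,\theta)$-regular along each $a_i$, $i\in I$. Let $y^*\in\partial L(y)$ satisfy $\langle y^*,a_i\rangle\le\theta/4$ for all $i$. Then for every fractional basis $\pi$ there is a basis $B$ such that*

$$L\Big(y+\sum(\pi_i+C\varepsilon)a_i-a(B)\Big)\ge L(y).$$

We first prove that the rounded point stays in the domain.

*Proposition 4.1: Under the same assumptions, with $\theta/2$ in place of $\theta/4$, some basis $B$ satisfies*

$$y+\sum(\pi_i+10^4\varepsilon)a_i-a(B)\in dom(L).$$

*Proof:* By monotonicity we may assume $\varepsilon<10^{-4}$. Set $\ell_i=\langle y^*,a_i\rangle$, $\Theta=1/(5\varepsilon)$, $\rho=2$ and

$$f(z)=\frac1{\varepsilon\theta}\Big(L\big(y-\sum z_ia_i\big)-L(y)+\sum\ell_iz_i\Big),\qquad D=dom(f).$$

Then $f\in\mathscr L$ and $f\le f(0)=0$.

*Step 1: smoothing.* For $t\in(0,+\infty)^I$ let $\nu_t$ be the product measure whose $i$-th factor is the unit mass at $0$ plus $t_ie^{-|\xi|}d\xi$. Define

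$$Z(h,t)=\int e^{f(\xi)+\langle h,\xi\rangle}d\nu_t(\xi),\qquad S(z,t)=\inf_h\big(\log Z(h,t)-\langle h,z\rangle\big).$$

The function $Z$ is a polynomial in $t$. Its coefficients are Laplace transforms of log-concave functions on the coordinate subspaces. An integrable log-concave function with positive integral decays exponentially. Hence the set of $h$ with $Z<+\infty$ is open. It contains $0$ and does not depend on $t$.

For such an exponential family, $h\mapsto\nabla_h\log Z$ is an analytic diffeomorphism onto the interior of the convex support [6, chapter 9], which is $D$. By the implicit function theorem, $S$ is analytic on $D\times(0,+\infty)^I$, and

$$\nabla_zS=-h,\qquad\nabla_z^2S=-M^{-1},\qquad\partial S/\partial t_i=\partial\log Z/\partial t_i>0.$$

Here $h$ is the minimizer, and $M$ is the covariance matrix of the probability $P=Z^{-1}e^{f+\langle h,\cdot\rangle}\nu_t$.

The mass at the origin gives $Z\ge1$, so $S(0,t)\ge0$. Taking $-h\in\partial f(z)$ in the infimum gives

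$$S(z,t)\le f(z)+\sum\log(1+2t_i)\le f(z)+2\sum t_i .$$

Thus $Q$ is compact and condition (i) of proposition 3.1 holds.

*Step 2: curvature.* We claim that

$$t_i=1\ \text{ and }\ h_i\le2\Theta\quad\text{imply}\quad|\partial^2S/\partial z_i^2|\le80. \tag{4.1}$$

Fix the coordinates other than $\xi_i$ and let $G(\xi_i)=f(\xi)+h_i\xi_i-|\xi_i|$. The conditional law of $\xi_i$ under $P$ is proportional to a mass $e^{G(0)}$ at $0$ plus the density $e^G$. Almost surely this density has a finite positive integral. The concave function $G$ then attains its maximum at some $\bar\xi$.

By the optimality condition, $L$ has at the corresponding point a slope $\ell$ along $a_i$ such that

$$|h_i-(\ell-\ell_i)/(\varepsilon\theta)|\le1.$$

Hence $\ell\le\theta/2+\varepsilon\theta(2\Theta+1)\le\theta$. By regularity, the slopes of $f$ on $[\bar\xi-1,\bar\xi+1]$ differ from $-(\ell-\ell_i)/(\varepsilon\theta)$ by at most $1$. So $|G'|\le3$ on that interval, and

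$$A:=\int e^{G-G(\bar\xi)}\ge\tfrac23(1-e^{-3})>0.63 .$$

The continuous part of the conditional law has probability at least $A/(1+A)$. Its normalized density is at most $1/A$, so its variance is at least $A^2/12$. The conditional variance of $\xi_i$ is therefore at least $A^3/(12(1+A))>1/80$.

Now $1/(M^{-1})_{ii}$ is the mean square error of the best affine prediction of $\xi_i$ from the other coordinates. It is at least the mean conditional variance, and (4.1) follows.

*Step 3: choice of $g$.* Take $\kappa=b=500\varepsilon\le1/20$. As $n\to\infty$, the constant $c$ tends to $(1+\kappa)/(1-\kappa^{1+\kappa})$. Neither $S$ nor $Q$ depends on $n$. We can thus fix $n$ so that

$$c\le\frac{1+\kappa}{1-\kappa}\le\frac{21}{19}\qquad\text{and}\qquad c^2\,|\partial^2S/\partial z_i^2|\le\Theta n/2\ \text{ on }Q\times[t_0,1]^I\text{ for all }i.$$

Condition (ii) of proposition 3.1 is then clear when $(b/(1-x))^n\ge1/2$. Otherwise $1-x>\kappa$ and $g'(x)\ge\kappa^\kappa e^{-1/2}>1/2$. In that case $h_i=\Theta/g'(x)\le2\Theta$, and (4.1) gives

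$$g'(x)^2\,|\partial^2S/\partial z_i^2|\le80c^2\le100=\Theta\kappa\le\Theta\,\Gamma(x).$$

Finally,

$$g(\pi_i+\rho/\Theta)\le\pi_i+10\varepsilon+(c-1)\le\pi_i+10^4\varepsilon.$$

Proposition 3.1 provides a basis $B$ and $z\in D$ with $z_i\ge1_B(i)-\pi_i-10^4\varepsilon$. We conclude by monotonicity. □

*Remark:* The function $-S$ is a weighted version of the entropic barrier of Bubeck and Eldan [8]. The parameters $t_i$ restrict the cost of smoothing to the coordinates which move. This is why (3.2) contains $|U|$ rather than $|I|$.

*Proof of Theorem 4.1:* We may assume $\varepsilon\le1$. For $W>0$ let $\chi(r)=r+W\log(r+W)$ if $r>-W$, and $\chi(r)=-\infty$ otherwise. On $E^N$ consider

$$\tilde L(x^1,\dots,x^N)=\chi\Big(\sum_j\big(L(x^j)-L(y)\big)\Big).$$

This function belongs to $\mathscr L$. Its slopes along $a_i$, placed in one factor, have the form $\chi'(r)\ell$, where $\ell$ is a slope of $L$ and $\chi'(r)=1+W/(r+W)$.

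If $\chi'(r)\ell\le\theta$, then $\ell\le\theta$ and $\ell\le\theta(r+W)/W$. A step $\mu a_i$ with $|\mu|\le1$ then changes $r$ by at most $2\ell$. So it changes $r+W$ by a relative amount at most $2\theta/W$. Hence, for some $W$ independent of $N$, the function $\tilde L$ is $(2\varepsilon,\theta)$-regular along all these vectors.

Moreover $2(y^*,\dots,y^*)\in\partial\tilde L(y,\dots,y)$. Apply proposition 4.1 to the direct sum of $N$ copies of the matroid. We get bases $B_1,\dots,B_N$ such that

$$\sum_j\Big(L\big(y+\sum_i(\pi_i+C\varepsilon)a_i-a(B_j)\big)-L(y)\Big)>-W .$$

One term exceeds $-W/N$. There are finitely many bases, so the result follows when $N\to\infty$. □

*Corollary 4.1: Let $(a_i)$ be $\delta$-small at $e=\sum a_i\in int(K)$. Let $r\ge2$ be an integer and $\lambda>0$. For every $\varepsilon>\sigma(4\delta/\lambda)$ there is a partition $I_1,\dots,I_r$ of $I$ such that*

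$$a(I_j)\preceq(1/r+\lambda+C\varepsilon)\,e\quad\text{for all }j.$$

*Proof:* Apply theorem 4.1 to $\sum_j\log\varphi(x^j)$ on $E^r$ at the point $(\lambda e,\dots,\lambda e)$. The element $(i,j)$ carries $a_i$ in the $j$-th factor and has weight $1/r$. A basis selects one $j$ for each $i$. □

## 5 Reduction to Two Vectors

Let $a\in K$ and $u(\mu)=\varphi(x+\mu a)$. Suppose that $u(\mu)>0$ and that $c>0$ is a slope of $u$ at $\mu$. Set

$$\Delta(d)=u(\mu)+cd-u(\mu+d).$$

This function is convex, nonnegative and zero at $0$.

*Lemma 5.1: Let $R>0$ be such that $\lambda=Rc/u(\mu)\le1$, and let $\varepsilon>\omega_2(\lambda)$. Then, for one of the two choices of sign,*

$$\beta\,\Delta\big((\varepsilon\pm\tfrac12)R/\beta\big)\le2\varepsilon Rc,\qquad\text{where }\ \beta=1+(\varepsilon\mp\tfrac12)\lambda .$$

*Proof:* Put $y=x+\mu a$. By the Hahn–Banach theorem, some element of $\partial\varphi(y)$ takes the value $c$ at $a$. The pair $Ra,\ \lambda y$ is therefore $\lambda$-small at $y$. The two rounded points are $\beta y+(\varepsilon\pm\frac12)Ra$. By homogeneity their gauges are

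$$u(\mu)+2\varepsilon Rc-\beta\,\Delta\big((\varepsilon\pm\tfrac12)R/\beta\big),$$

and one of them is at least $u(\mu)$. □

*Proof of Theorem 2.1:*

i) Apply theorem 4.1 to $L=\log\varphi$ with $\theta=4\delta$.

ii) Fix $\varepsilon$ with $\omega_2(10\delta)<\varepsilon<1/100$. Let $c_1>c_2\ge0$ be slopes of $u$ at points $\mu_1\le\mu_2\le\mu_1+1$. We claim that

$$3(c_1+c_2)\le10\delta\,u(\mu_1)\quad\text{implies}\quad c_1\le(1+30\varepsilon)c_2. \tag{5.1}$$

Indeed, $c=(c_1+c_2)/2$ is a slope at some $\mu\in[\mu_1,\mu_2]$. At this point, both $\Delta(2)$ and $\Delta(-2)$ are at least $(c_1-c_2)/2$.

Apply lemma 5.1 with $R=6$. Then $\lambda\le10\delta$ and $0.95\le\beta\le1.06$, so the argument of $\Delta$ has absolute value at least $2$. Hence $\min(\Delta(2),\Delta(-2))\le13\varepsilon c$. This gives $c_1-c_2\le13\varepsilon(c_1+c_2)$, and (5.1) follows.

Now let $\log u$ have a slope $\ell\le\delta$ at $0$. Rescaling $x$ and $a$ together, we may assume $u(0)=1$. By (5.1), all slopes of $u$ on $[0,1]$ are at least $\ell/(1+30\varepsilon)$.

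Suppose that $u$ has a slope greater than $(1+30\varepsilon)\ell$ somewhere in $[-1,0]$. The slopes fill an interval, so there is one, $c_1\in((1+30\varepsilon)\ell,2\delta]$, at some $\mu_1\in[-1,0]$. Then $u(\mu_1)\ge1-2\delta$, and (5.1) with $c_2=\ell$ gives a contradiction.

Thus $u\ge1-2\delta$ on the part of $[-1,0]$ which lies in its domain. Since $u$ vanishes at an endpoint of its domain, the whole interval lies in the domain, and $1-2\delta\le u\le1+\delta$ on $[-1,1]$. The slopes of $\log u$ on $[-1,1]$ therefore lie between

$$\frac\ell{(1+30\varepsilon)(1+\delta)}\quad\text{and}\quad\frac{(1+30\varepsilon)\ell}{1-2\delta}.$$

Hence $\sigma(\delta)\le31\varepsilon+3\delta$, and we let $\varepsilon$ decrease to $\omega_2(10\delta)$.

iii) Combine (i) with (ii) at $4\delta$. When the conditions of (ii) fail at $4\delta$, the stated bound exceeds $1$. □

## 6 Potential Gauge Functions and Rounding

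Under a convexity assumption, proposition 3.1 gives small constants and an allowance proportional to $\pi_i$.

*Theorem 6.1: Let $p\ge1$ and $\delta>0$. Assume that $\varphi^p$ is convex along each $a_i\in K$, and let $\pi$ be a fractional basis.*

i) *If $(a_i)$ is $\delta$-small at $y$ and $4p\delta<1$, some basis $B$ satisfies*

$$\varphi\Big(y+\frac1{1-4p\delta}\sum\pi_ia_i-a(B)\Big)\ge\varphi(y).$$

ii) *If $(a_i)$ is $\delta$-small at $e\in int(K)$ and $\sum\pi_ia_i\preceq e$, some basis $B$ satisfies $a(B)\preceq(1+2\sqrt{p\delta})^2e$.*

iii) *If $(a_i)$ is $\delta$-small at $e=\sum a_i\in int(K)$, then for every $r\ge2$ some partition $I_1,\dots,I_r$ of $I$ satisfies $a(I_j)\preceq(r^{-1/2}+2\sqrt{p\delta})^2e$ for all $j$.*

*Proof:*

i) Extend $\varphi^p$ by $0$ and set $\Psi(z)=\varphi^p(y-\sum z_ia_i)/\varphi^p(y)$ and $d=p\delta<1/4$. We use only the following properties. The function $\Psi$ is continuous and log-concave, it is nonincreasing and convex in each variable, and

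$$\Psi(0)=1,\qquad\Psi(z)\le\exp\Big(-\sum\ell_iz_i\Big)\quad\text{with }0\le\ell_i\le d .$$

We first show that, for every $\gamma>1/(1-4d)$, some basis satisfies

$$\Psi(1_B-\gamma\pi)>0. \tag{6.1}$$

Choose $\kappa$ with $4d/(1-4d)<\kappa<\gamma-1$, and take $n=1$. Since $c\to1+\kappa$ as $b\to0$, we can fix $b$ so that $c\le\gamma$ and $4dc\le\kappa$. Put $\Theta=dc$.

Let $\Psi_\rho$ be the convolution of $\Psi$ with the Gaussian density of variance $\rho$. It is positive, analytic and convex in each variable. It is log-concave by Prékopa's theorem [17]. As $\rho\to0$, it tends to $\Psi$ uniformly on $[-1,1]^I$. With $D=\mathbb R^I$, set

$$S(z,t)=\log\frac{\Psi_\rho(z)}{\Psi_\rho(0)}+\sum\ell_iz_i+\rho\sum t_i .$$

Condition (i) of proposition 3.1 holds for small $\rho$. Convexity in $z_i$ gives $|\partial^2S/\partial z_i^2|\le(\partial S/\partial z_i-\ell_i)^2$. When $g'(x)\,\partial S/\partial z_i=-\Theta$, we get

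$$g'(x)^2\,|\partial^2S/\partial z_i^2|\le(\Theta+dc)^2=4dc\,\Theta\le\Theta\kappa ,$$

which implies condition (ii).

At the points $z\in Q$ supplied by the proposition, $\Psi_\rho$ is bounded away from $0$ as $\rho\to0$. A cluster point satisfies $\Psi(z)>0$ and, for some basis $B$,

$$z_i\ge1_B(i)-g(\pi_i)\ge1_B(i)-\gamma\pi_i\quad\text{for all }i.$$

This proves (6.1).

For $\eta\in(0,1)$, the function $(\prod_{j=1}^N\Psi(z^j)-\eta)_+/(1-\eta)$ has the same properties as $\Psi$, with $\ell_i/(1-\eta)$ in place of $\ell_i$. The upper bound comes from the inequality $(v-\eta)/(1-\eta)\le v^{1/(1-\eta)}$ for $v\ge0$.

Fix $\gamma$, take $\eta$ small enough, and apply (6.1) to this function and to $N$ copies of the matroid. Some basis then satisfies $\Psi(1_B-\gamma\pi)>\eta^{1/N}$. Let $N\to\infty$, and then let $\gamma$ decrease to $1/(1-4d)$.

ii) Apply (i) at $y=\lambda e$ with $\lambda=4p\delta+2\sqrt{p\delta}$, and note that $\lambda+(1-4p\delta/\lambda)^{-1}=(1+2\sqrt{p\delta})^2$.

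iii) Apply (ii) to the gauge $(\prod_j\varphi(x^j))^{1/r}$ of $K^r$, with exponent $rp$, at the point $(e/r,\dots,e/r)$. The matroid is that of corollary 4.1, and its vectors are $\delta$-small at this point. □

*Proof of Theorem 2.2:* For $p=p(\varphi)<+\infty$ and $4p\delta<1$, theorem 6.1(i) gives $\omega(\delta)\le4p\delta/(1-4p\delta)$. This proves the last inequality.

Now let $1<p<p(\varphi)$. For some $u(\mu)=\varphi(x+\mu a)$ with $a\in K$, the function $u^p$ rises above one of its chords. The chord has positive slope, since $u$ is nondecreasing. At a point $\mu$ where the excess is largest, there is $c>0$ such that

$$u(\mu+d)\le u(\mu)\big(1+pcd/u(\mu)\big)^{1/p}\quad\text{for small }|d| .$$

Thus $c$ is a slope of $u$ at $\mu$, and $\Delta(d)\ge(\frac{p-1}2+o(1))\,c^2d^2/u(\mu)$ as $d\to0$.

Suppose that $\omega_2(\delta)<\kappa\delta$ along a sequence $\delta\to0$. Lemma 5.1 with $R=\delta u(\mu)/c$ and $\varepsilon=\kappa\delta$ gives $(p-1)/8\le2\kappa$ in the limit. This proves the first inequality. □

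## 7 Application to Finite Dimensional Cones

*Example 7.1:* Let $K=[0,+\infty)^n$ with $n\ge2$. The weighted geometric mean $\prod x_j^{\alpha_j}$, where $\alpha_j>0$ and $\sum\alpha_j=1$, has $p(\varphi)=1/\min\alpha_j$ by [5, theorem 8.1].

The power mean $(\sum x_j^r)^{1/r}$ with $r<0$ behaves quite differently. At $x=(R,1,\dots,1)$, the slope of its logarithm along $a=(R,0,\dots,0)$ tends to $0$ as $R\to\infty$, although $x-a$ is on the boundary. Hence $\sigma\equiv+\infty$. By theorem 2.1(ii), $\omega_2(\delta)\ge1/100$ for all $\delta>0$.

*Example 7.2:* Let $K$ be the cone of positive semidefinite $n\times n$ matrices and $\varphi=\det^{1/n}$. For $X\in int(K)$ and $A\in K$ we have $\det(X+\mu A)=\det X\prod(1+\mu\lambda_j)$ with $\lambda_j\ge0$. Hence $p(\varphi)\le n$.

Suppose that $A_i\in K$, $trace(A_i)\le\eta$ and $\sum\pi_iA_i\preceq Id$. By theorem 6.1(ii), some basis satisfies

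$$\Big\|\sum_{i\in B}A_i\Big\|\le(1+2\sqrt\eta)^2 .$$

This holds for any matroid and any ranks of the $A_i$. For independent choices of rank one matrices, [15] has the better bound $(1+\sqrt\eta)^2$ and needs only the expected traces to be small.

*Example 7.3:* Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier of $K$. Then $\varphi=e^{-F/\nu}$ is a concave barrier gauge, and $F''(x)[a,a]\le(F'(x)a)^2$ for $a\in K$ [16, chapter 5]. The last inequality says that $\varphi^\nu$ is convex along $a$. Theorem 6.1(ii) and (iii) therefore hold with $p\delta=\max_i(-F'(e)a_i)$.

## 8 Application to Convex Bodies

Let $E=C(S^{n-1})$ with $n\ge2$, and set

$$W(h)=\{x\in\mathbb R^n:\langle x,v\rangle\le h(v)\text{ for all }v\in S^{n-1}\},\qquad K=\{h:W(h)\ne\emptyset\}.$$

By the Brunn–Minkowski inequality, $\varphi(h)=vol(W(h))^{1/n}$ is a concave barrier gauge of $K$.

Let $h_A$ be the support function of a nonempty compact convex set $A$, and let $W_\mu=W(h+\mu h_A)$. When $W_\mu$ has interior points, Aleksandrov's variational lemma [20, section 7.5] gives

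$$\frac d{d\mu}vol(W_\mu)=nV(W_\mu,\dots,W_\mu,A),$$

where $V$ is the mixed volume. The bodies $W_\mu$ increase with $\mu$ up to translation, so this derivative is nondecreasing. Hence $\varphi^n$ is convex along $h_A$. For segments, this convexity is the key lemma of [18]. Theorem 6.1 now gives the following result.

*Proposition 8.1: Let $(A_i)$ be nonempty compact convex sets, and let $Y$ be a convex body with interior points. Assume that $nV(Y,\dots,Y,A_i)\le\eta\,vol(Y)$ for all $i$, where $\eta>0$.*

i) *If $\pi$ is a fractional basis and $\sum\pi_iA_i\subset Y$, then for some basis $B$ the sum $\sum_{i\in B}A_i$ lies in a translate of $(1+2\sqrt\eta)^2Y$.*

ii) *If $\sum A_i=Y$ and $r\ge2$, the family splits into $r$ classes whose sums each lie in a translate of $(r^{-1/2}+2\sqrt\eta)^2Y$.*

## 9 Example on an Infinite Dimensional Space

For $q>1$ let $E=\mathbb R\times L^q(0,1)$ and $K=\{(t,x):t\ge\|x\|\}$. The function $\varphi(t,x)=(t^q-\|x\|^q)^{1/q}$ is a concave barrier gauge of $K$.

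Let $q\ge2$ and $\|h\|\le1$. The second derivative of $\varphi^q$ along $(1,h)$ is $q(q-1)(t^{q-2}-\int|x|^{q-2}h^2)$, which is nonnegative by Hölder's inequality. Thus $p(\varphi)\le q$. For $q<2$, convex potentials are not available and theorem 2.1 is needed.

*Proposition 9.1: Let $1<q<2$. There are positive constants $c_q$ and $C_q$ such that, for $0<\delta\le1$,*

i) *the gauge $\varphi$ satisfies $\omega(\delta)\le C_q\delta^{q-1}$,*

ii) *every concave barrier gauge of $K$ satisfies $\omega(\delta)\ge c_q\delta^{q-1}$, and so has an infinite exponent.*

*Proof:*

i) Constants in this proof depend only on $q$. Let $N(x)=\|x\|^q$, $y=(1,x)$ and $\psi=1-N(x)>0$. Write $a\in K$ as $\tau(1,x+d)$, with $\tau\ge0$ and $N(x+d)\le1$.

The remainder $\Delta(d)=N(x+d)-N(x)-N'(x)d$ is comparable to $\int d^2(|x|+|d|)^{q-2}$. Hence $\Delta(\lambda d)=O(|\lambda|^q\Delta(d))$ for $|\lambda|\le1$. With $\lambda=\mu\tau/(1+\mu\tau)$ we have

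$$\log\frac{\varphi(y+\mu a)}{\varphi(y)}=\log(1+\mu\tau)+\frac1q\log\Big(1-\frac{\lambda N'(x)d+\Delta(\lambda d)}\psi\Big). \tag{9.1}$$

Since $N'(x)d+\Delta(d)\le\psi$, the slope at $\mu=0$ satisfies

$$\ell=\tau\Big(1-\frac{N'(x)d}{q\psi}\Big)\ge\tau\Big(1-\frac1q+\frac{\Delta(d)}{q\psi}\Big).$$

So $\tau$, $\tau\Delta(d)/\psi$ and $\tau N'(x)d/\psi$ are all $O(\ell)$.

For small $\ell$ and $|\mu|\le2$, the right side of (9.1) is therefore $\mu\ell+O(\ell^q)$. By concavity its slopes on $[-1,1]$ are $\ell+O(\ell^q)$. Hence $\sigma(\delta)=O(\delta^{q-1})$ as $\delta\to0$. We conclude by theorem 2.1(i) and the bound $\omega\le1$.

ii) Let $\lambda=2/\delta$ and $y=(\lambda,0)$, and let $m$ be the least even integer with $m^{1/q}\ge4\lambda$. Take unit vectors $u_1,\dots,u_m$ with disjoint supports, and set $a_i=(1,u_i)$. Since $a_i\preceq\delta y$, this family is $\delta$-small at $y$ for every gauge.

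Let the bases be the sets of $m/2$ elements, and let $\pi_i=1/2$. Each rounded point has the form $(\lambda+\varepsilon m,\sum(\varepsilon\pm\frac12)u_i)$, with each sign occurring $m/2$ times. If this point belongs to $K$, then $\lambda+\varepsilon m\ge m^{1/q}/2\ge2\lambda$. Hence $\varepsilon\ge\lambda/m\ge c_q\delta^{q-1}$. The last assertion follows from theorem 2.2. □
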